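\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{{\bm A}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bD}{{\bm D}}
\newcommand{\bE}{{\bm E}}
\newcommand{\bM}{{\bm M}}
\newcommand{\bN}{{\bm N}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\cR}{{\mathcal R}}
\DeclareMathOperator{\trace}{trace}

\title{An elementary convergence proof for a fixed point iteration\\
for quasi-linear matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

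\begin{document}
\maketitle

\begin{abstract}
Given the equation $\bX=\bM+f(\bX)\bN$ with $\bM,\bN$ symmetric positive
semidefinite and $f(\bX)=\trace(\exp(-\bX))$, we give a short proof of the
theorem of Porcelli and Simoncini that the fixed point iteration converges
locally to a solution $\bX^\star$ if $\trace(\bN\exp(-\bX^\star))<1$.
The proof sums a scalar Taylor inequality with nonnegative weights, and no
matrix function is differentiated. It provides an explicit remainder, contraction
factor and radius for iterates of the form $\bM+\tau\bN$, $\tau\ge0$, and it
corrects a sign in the original error expansion. We also correct the companion
result for $f(\bX)=\trace(\bX^{1/2})$, and show that in this case a positive
definite solution attracts every starting matrix $\bM+\tau\bN$ with $\tau>0$.
\end{abstract}

\section{The problem}
We are concerned with the quasi-linear matrix equation
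\begin{equation}\label{eqn:main}
\bX=\bM+f(\bX)\bN,\qquad f(\bX)=\trace(\psi(\bX)),
\end{equation}
where $\bM,\bN\in\RR^{n\times n}$ are given, $\psi$ is a matrix function and
$\bX\in\RR^{n\times n}$ is sought, and with the iteration
\begin{equation}\label{eqn:iter}
\bX^{(k+1)}=\bM+f(\bX^{(k)})\bN,\qquad k\ge0 .
\end{equation}
Porcelli and Simoncini \cite{PS} arrive at (\ref{eqn:main}) from
$\bA\bX+\bX\bB+f(\bX)\bC=\bD$ by inverting the Sylvester operator. In their
convergence analysis they first diagonalize $\bN$, and then require the
transformed coefficients, called $\bM_1$ and ${\bm\Lambda}$ there, to be
symmetric positive semidefinite. Our standing hypothesis is accordingly that
\begin{equation}\label{eqn:hyp}
\bM,\ \bN\ \mbox{ are symmetric positive semidefinite},\qquad \bN\ne0 .
\end{equation}
The setting of \cite{PS} is recovered with $\bM=\bM_1$, $\bN={\bm\Lambda}$; we
shall not need $\bN$ to be diagonal. For $\bN=0$ the iteration is exact after one
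step, and there is nothing to prove.

The main convergence result of \cite{PS} deals with $\psi(\bX)=\exp(-\bX)$ and
has two parts.\footnote{Statement numbers, and the corrections we point out,
refer to the arXiv version of \cite{PS}, dated August 11, 2022. We have not
compared it with the journal text.}
Let $\bX^\star$ solve (\ref{eqn:main}), and set $\bE^{(k)}=\bX^{(k)}-\bX^\star$
and $\sigma=\trace(\bN\exp(-\bX^\star))$. The first part
\cite[Theorem~4.2]{PS} is the expansion
\begin{equation}\label{eqn:expansion}
\bE^{(k+1)}=-\sigma\bE^{(k)}+o(\|\bE^{(k)}\|)\bN .
\end{equation}
It holds when $\bE^{(k)}$ is a multiple of $\bN$, as is always the case for
$k\ge1$. (It is printed in \cite{PS} with $+\sigma$; see Example~\ref{ex:sign}.)
The second part \cite[Theorem~4.3]{PS} says that if $\sigma<1$, then for a
suitable $\bX^{(0)}$ near $\bX^\star$ and some $\sigma_1<1$,
\begin{equation}\label{eqn:contraction}
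\|\bE^{(k+1)}\|\le\sigma_1\|\bE^{(k)}\|
\qquad\mbox{for all $k\ge0$ and all matrix norms.}
\end{equation}
A companion result for $\psi(\bX)=\bX^{1/2}$ is \cite[Theorem~4.5]{PS}.

The proof in \cite{PS}, which is the only one we know of, imports the Fr\'echet
differentiability of the matrix exponential and the integral formula for its
derivative \cite[(10.15)]{Higham}. It then evaluates the trace of that integral,
and concludes with the $\epsilon$-argument of Ostrowski's theorem
\cite[10.1.3]{OR}. The square root calls for a second Fr\'echet derivative and for
a formula for the trace of the solution of a Lyapunov equation. One could instead
quote the differentiability theorem for spectral functions \cite{Lewis}, but this
only moves the work into a more general result.

We show that the differential calculus of matrix functions can be dispensed with.
The spectral theorem and the scalar inequality
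\begin{equation}\label{eqn:taylor}
0\le e^{-\zeta}-e^{-\xi}+e^{-\xi}(\zeta-\xi)\le\tfrac12(\zeta-\xi)^2,
\qquad \xi,\zeta\ge0,
\end{equation}
which is Taylor's formula with Lagrange remainder, give a single estimate from
which both (\ref{eqn:expansion}) and (\ref{eqn:contraction}) are read off, with
explicit constants. The complete proof consists of
Proposition~\ref{prop:sum} and Theorem~\ref{th:exp}. Section~\ref{sec:sqrt}
treats the square root by the same proposition, and section~\ref{sec:start}
discusses starting matrices far from the solution.

Two ingredients are borrowed. That the errors are multiples of one fixed matrix
was observed in \cite[(4.4)]{PS}. Turning a scalar inequality into a trace
inequality by summing over pairs of eigenvectors is the classical device behind
Klein's inequality and its generalization; see \cite[Proposition~3]{Petz} and
\cite[Proposition~8.3.5]{Tropp}. We include its proof, and claim only its use for
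(\ref{eqn:iter}).

As for notation, $\bX\succeq\bY$ ($\bX\succ\bY$) means that $\bX-\bY$ is
symmetric positive semidefinite (definite). We write $\|\cdot\|_F$ for the
Frobenius norm and $\|\cdot\|$ for an arbitrary norm. If $\bX$ is symmetric with
orthonormal eigenpairs $(\xi_i,\bu_i)$ and $a$ is a real function on its
spectrum, then $a(\bX)=\sum_i a(\xi_i)\bu_i\bu_i^T$. In particular, $\psi'(\bX)$
is the matrix obtained in this way from the ordinary derivative of the scalar
function $\psi$.

\section{Reduction to scalar quantities}
Consider the half-line
$$
\cR=\{\bM+\tau\bN:\ \tau\ge0\},
$$
whose elements are positive semidefinite by (\ref{eqn:hyp}). Let $\bX^\star$
solve (\ref{eqn:main}) and put $\tau^\star=f(\bX^\star)$. If
$\bX^{(k)}=\bM+\tau_k\bN$, then (\ref{eqn:iter}) gives
$\tau_{k+1}=f(\bX^{(k)})$. With $\eta_k=\tau_k-\tau^\star$ we thus have
\begin{equation}\label{eqn:eta}
\bE^{(k)}=\eta_k\bN,\qquad \eta_{k+1}=f(\bX^{(k)})-f(\bX^\star).
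\end{equation}
The next proposition expresses the last difference through the scalar Taylor
remainder
$$
r(\xi,\zeta)=\psi(\zeta)-\psi(\xi)-\psi'(\xi)(\zeta-\xi).
$$

\begin{proposition}\label{prop:sum}
Let $\bX,\bY$ be symmetric, with orthonormal eigenpairs $(\xi_i,\bu_i)$ and
$(\zeta_j,\bv_j)$, and let $\omega_{ij}=(\bu_i^T\bv_j)^2\ge0$. If the real
function $\psi$ is defined at each $\zeta_j$ and differentiable at each $\xi_i$,
then
\begin{align*}
f(\bY)-f(\bX)-\trace\big(\psi'(\bX)(\bY-\bX)\big)
  &=\sum_{i,j}\omega_{ij}\,r(\xi_i,\zeta_j),\\
\|\bY-\bX\|_F^2&=\sum_{i,j}\omega_{ij}\,(\zeta_j-\xi_i)^2 .
\end{align*}
\end{proposition}

\begin{proof}
Since $\trace(\bu_i\bu_i^T\bv_j\bv_j^T)=\omega_{ij}$, any two functions $a,b$,
constants included, satisfy
$$
\trace\big(a(\bX)b(\bY)\big)=\sum_{i,j}\omega_{ij}\,a(\xi_i)b(\zeta_j).
$$
Apply this to each term of
$\psi(\zeta)-\psi(\xi)-\psi'(\xi)\zeta+\psi'(\xi)\xi$ and of
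$\zeta^2-2\xi\zeta+\xi^2$.
\end{proof}

\section{The case of the matrix exponential}
We can now prove both parts of the main result.

\begin{theorem}\label{th:exp}
Assume (\ref{eqn:hyp}) and $f(\bX)=\trace(\exp(-\bX))$. Let $\bX^\star$ solve
(\ref{eqn:main}), and set $\sigma=\trace(\bN\exp(-\bX^\star))$.

i) If $\bX^{(k)}\in\cR$, then $\bX^{(k+1)}\in\cR$ and
$$
\bE^{(k+1)}=-\sigma\bE^{(k)}+\delta_k\bN,\qquad
0\le\delta_k\le\tfrac12\|\bE^{(k)}\|_F^2 .
$$

ii) If $\sigma<1$, then (\ref{eqn:contraction}) holds for every
$\bX^{(0)}\in\cR$ with $\|\bE^{(0)}\|_F<2(1-\sigma)/\|\bN\|_F$, with
$$
\sigma_1=\sigma+\tfrac12\|\bN\|_F\|\bE^{(0)}\|_F<1 .
$$
\end{theorem}

\begin{proof}
The matrix $\bX^\star=\bM+\tau^\star\bN$ is symmetric, and $f$ is positive on
symmetric matrices. Hence $\bX^\star$ and $\bX^{(k+1)}$ belong to $\cR$. Take
$\bX=\bX^\star$, $\bY=\bX^{(k)}$ in Proposition~\ref{prop:sum}. All eigenvalues
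are nonnegative, so $0\le r(\xi_i,\zeta_j)\le\frac12(\zeta_j-\xi_i)^2$ by
(\ref{eqn:taylor}). Summing with the weights $\omega_{ij}$ and using
(\ref{eqn:eta}), we get
\begin{equation}\label{eqn:key}
0\le\eta_{k+1}+\sigma\eta_k\le\tfrac12\|\bE^{(k)}\|_F^2 .
\end{equation}
This is (i), with $\delta_k=\eta_{k+1}+\sigma\eta_k$.

Since $\sigma=\sum_ie^{-\xi_i}\bu_i^T\bN\bu_i>0$, estimate (\ref{eqn:key}) gives
$|\eta_{k+1}|\le(\sigma+\frac12\|\bN\|_F^2|\eta_k|)\,|\eta_k|$. Thus
$|\eta_k|\le|\eta_0|$ implies $|\eta_{k+1}|\le\sigma_1|\eta_k|\le|\eta_0|$, and
these inequalities hold for all $k$ by induction. Multiplication by $\|\bN\|$
yields (ii).
\end{proof}

\begin{remark}\label{rem:ray}
Nothing is lost by working on $\cR$. Whatever the starting matrix, symmetric or
not, every iterate with $k\ge1$ has the form $\bM+\tau_k\bN$. Since
$\tau^\star>0$, it lies in $\cR$ once it is close to $\bX^\star$, namely when
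$\|\bE^{(k)}\|\le\tau^\star\|\bN\|$. For $k=0$, relation (\ref{eqn:expansion})
can only hold if $\bE^{(0)}$ is a multiple of $\bN$, because its other two terms
are and $\sigma>0$. So (i) covers all cases in which (\ref{eqn:expansion}) can
hold. Part (ii) supplies a whole segment around $\bX^\star$ of the starting
matrices whose existence is asserted in \cite[Theorem~4.3]{PS}, with $\sigma_1$ as
close to $\sigma$ as desired. Finally, if $\sigma<1$ and $\bX^{(0)}$ is any real
matrix close enough to $\bX^\star$, then $\bX^{(1)}$ falls in that segment by
continuity of $f$, and (ii) applies from $k=1$ on.
\end{remark}

\begin{example}\label{ex:sign}
Let $n=1$, $\bM=0$, $\bN=1$. Then $\tau_{k+1}=e^{-\tau_k}$ and
$\sigma=e^{-\tau^\star}=\tau^\star$, so that
$\eta_{k+1}=\sigma(e^{-\eta_k}-1)=-\sigma\eta_k+O(\eta_k^2)$. The coefficient
$+\sigma$ printed in \cite[Theorem~4.2]{PS} must therefore read $-\sigma$. This
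agrees with the alternating behavior described in \cite[Proposition~4.1]{PS}, and
has no effect on the condition $\sigma<1$.
\end{example}

\section{The case of the matrix square root}\label{sec:sqrt}
For the error expansion it is enough to replace (\ref{eqn:taylor}) by another
scalar inequality. The contraction follows from homogeneity, and turns out to
need no condition on $\sigma$.

\begin{theorem}\label{th:sqrt}
Assume (\ref{eqn:hyp}) and $f(\bX)=\trace(\bX^{1/2})$. Let $\bX^\star\succ0$
solve (\ref{eqn:main}), let $\nu$ be its smallest eigenvalue, and set
$\sigma=\frac12\trace(\bN(\bX^\star)^{-1/2})$.

i) If $\bX^{(k)}\in\cR$, then $\bX^{(k+1)}\in\cR$ and
$$
\bE^{(k+1)}=\sigma\bE^{(k)}-\delta_k\bN,\qquad
0\le\delta_k\le\tfrac12\nu^{-3/2}\|\bE^{(k)}\|_F^2 .
$$

ii) For every $\bX^{(0)}=\bM+\tau_0\bN$ with $\tau_0>0$, the bound
(\ref{eqn:contraction}) holds with $\sigma_1=1/(1+\sqrt\theta)<1$, where
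$\theta=\min\{1,\tau_0/\tau^\star\}$.
\end{theorem}

\begin{proof}
We have $\bX^{(k+1)}\in\cR$ because $f\ge0$ on $\cR$. For $\xi\ge\nu$ and
$\zeta\ge0$,
$$
0\le-r(\xi,\zeta)=\frac{(\zeta-\xi)^2}{2\sqrt\xi\,(\sqrt\xi+\sqrt\zeta)^2}
\le\tfrac12\nu^{-3/2}(\zeta-\xi)^2 .
$$
Proposition~\ref{prop:sum} with $\bX=\bX^\star$, $\bY=\bX^{(k)}$, together with
(\ref{eqn:eta}), gives
$0\le\sigma\eta_k-\eta_{k+1}\le\frac12\nu^{-3/2}\|\bE^{(k)}\|_F^2$, which is (i).

For (ii), let $\rho_k=\tau_k/\tau^\star$ and suppose that $\rho_k\ge\theta$, as is
true for $k=0$. The relations
$$
\bX^{(k)}-\bX^\star=(\rho_k-1)\tau^\star\bN,\qquad
\rho_k\bX^\star-\bX^{(k)}=(\rho_k-1)\bM
$$
place $\bX^{(k)}$ between $\bX^\star$ and $\rho_k\bX^\star$ in the order
$\succeq$. The $j$th largest eigenvalue of a symmetric matrix is monotone in this
order \cite[section~4.3]{HJ}, hence so is $f$. Since
$f(\rho_k\bX^\star)=\sqrt{\rho_k}\,\tau^\star$, it follows that $\rho_{k+1}$ lies
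between $1$ and $\sqrt{\rho_k}$. Therefore $\rho_{k+1}\ge\theta$ and
$$
|\rho_{k+1}-1|\le|\sqrt{\rho_k}-1|=\frac{|\rho_k-1|}{1+\sqrt{\rho_k}}
\le\sigma_1|\rho_k-1| .
$$
Multiplication by $\tau^\star\|\bN\|$ yields (ii).
\end{proof}

\begin{example}
Let $n=1$, $\bM=0$, $\bN=\lambda>0$. The iteration map
$\xi\mapsto\lambda\sqrt\xi$ has derivative $1/2$ at its fixed point $\lambda^2$,
in agreement with Theorem~\ref{th:sqrt}. The coefficient
$\frac12\trace(\bN(\bX^\star)^{-1})$ printed in \cite[Theorem~4.5]{PS} equals
$1/(2\lambda)$, so the exponent there must read $-1/2$. The contraction claimed in
that theorem holds with either exponent in its hypothesis, by part (ii).
\end{example}

\section{Considerations on the starting matrix}\label{sec:start}
In contrast with the square root, for the exponential some restriction on the
distance between $\bX^{(0)}$ and $\bX^\star$ is unavoidable, even when $\sigma<1$.

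\begin{example}
Let $f(\bX)=\trace(\exp(-\bX))$, $n=10$, $\bM=0$ and
$\bN={\rm diag}(1,20,\ldots,20)$. Then $\tau_{k+1}=g(\tau_k)$ with
$g(\tau)=e^{-\tau}+9e^{-20\tau}$. As $g$ decreases and $g(1/2)>1/2$, we have
$\tau^\star>1/2$, so $\sigma<e^{-1/2}+180e^{-10}<0.62$. However, $g(0.01)>5$ and
$g(5)<0.01$. From any $\tau_0\in[0,0.01]$ the sequence $\tau_k$ thus alternates
between $[0,0.01]$ and $[5,\infty)$, and does not converge.
\end{example}

Proposition~\ref{prop:sum} also tells us exactly when (\ref{eqn:contraction})
holds on all of $\cR$. The test takes two evaluations of $f$ and does not involve
$\bX^\star$.

\begin{proposition}
Assume (\ref{eqn:hyp}) and $f(\bX)=\trace(\exp(-\bX))$. Then (\ref{eqn:main}) has
exactly one real solution $\bX^\star$. The smallest $\sigma_1$ for which
(\ref{eqn:contraction}) holds for all $\bX^{(0)}\in\cR$ is
$\gamma=f(\bM)/f(\bX^\star)-1$, and
$$
\gamma<1\quad\Longleftrightarrow\quad
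f\big(\bM+\tfrac12f(\bM)\bN\big)>\tfrac12f(\bM).
$$
\end{proposition}

\begin{proof}
Let $g(\tau)=f(\bM+\tau\bN)$, a continuous positive function. The real solutions
of (\ref{eqn:main}) are the matrices $\bM+\tau\bN$ with $\tau=g(\tau)$. By
Proposition~\ref{prop:sum} and the left inequality in (\ref{eqn:taylor}),
$$
g(\tau)\ge g(\alpha)-\trace\big(\bN\exp(-\bM-\alpha\bN)\big)(\tau-\alpha),
\qquad \tau,\alpha\ge0,
$$
with equality for $\alpha=\tau$. On $[0,\infty)$ the function $g$ is thus a
maximum of decreasing affine functions, so it is convex and nonincreasing. Hence
$g(\tau)-\tau$ decreases strictly from $g(0)>0$ to $-\infty$, and it has a unique
zero $\tau^\star$.

For $\tau_k\ne\tau^\star$, the ratio $\eta_{k+1}/\eta_k$ is the slope of the chord
of $g$ between $\tau_k$ and $\tau^\star$. This slope is nonpositive, and by
convexity it is smallest for $\tau_k=0$, where it equals $-\gamma$. So
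$|\eta_{k+1}|\le\gamma|\eta_k|$, with equality when $\bX^{(k)}=\bM$. Finally,
$\gamma<1$ means that $\frac12f(\bM)<\tau^\star$, that is, that $g(\tau)-\tau$ is
positive at $\tau=\frac12f(\bM)$.
\end{proof}

\section{Conclusions}
For positive semidefinite coefficients, the error expansion (with its sign
corrected) and the local convergence theorem of Porcelli and Simoncini both follow
from estimate (\ref{eqn:key}), which is a finite weighted sum of scalar Taylor
inequalities. The exponential enters only through its positivity and that scalar
inequality, which is why the expansion for the square root needs no further matrix
analysis. The argument relies on the symmetry of the coefficients, a hypothesis
shared with the original theorems, and we make no claim for nonsymmetric data.

\begin{thebibliography}{9}

\bibitem{Higham}
{\sc N.~J. Higham}, {\em Functions of Matrices: Theory and Computation}, SIAM,
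Philadelphia, 2008.

\bibitem{HJ}
{\sc R.~A. Horn and C.~R. Johnson}, {\em Matrix Analysis}, 2nd ed., Cambridge
University Press, Cambridge, 2013.

\bibitem{Lewis}
{\sc A.~S. Lewis}, {\em Derivatives of spectral functions}, Math. Oper. Res., 21
(1996), pp.~576--588.

\bibitem{OR}
{\sc J.~M. Ortega and W.~C. Rheinboldt}, {\em Iterative Solution of Nonlinear
Equations in Several Variables}, SIAM, Philadelphia, 2000.

\bibitem{Petz}
{\sc D.~Petz}, {\em A survey of certain trace inequalities}, in Functional
Analysis and Operator Theory, Banach Center Publ. 30, Warsaw, 1994, pp.~287--298.

\bibitem{PS}
{\sc M.~Porcelli and V.~Simoncini}, {\em Numerical solution of a class of
quasi-linear matrix equations}, Linear Algebra Appl., 664 (2023), pp.~349--368;
arXiv:2209.00897.

\bibitem{Tropp}
{\sc J.~A. Tropp}, {\em An introduction to matrix concentration inequalities},
Found. Trends Mach. Learn., 8 (2015), pp.~1--230; arXiv:1501.01571.

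\end{thebibliography}

\end{document}
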